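\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Le}{\bm{\Lambda}}
\newcommand{\Ae}{\bm{A}_{\setminus i}}
\newcommand{\Xe}{\bm{X}_{\setminus i}}
\newcommand{\Pa}{\mathrm{Pa}}

\title{Faithful classical causal models factorise over their common causes:\\ a short proof for arbitrary Bell and Kochen-Specker scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pearl and Cavalcanti showed that a no-disturbance phenomenon with a faithful classical causal model obeys all Bell and Kochen-Specker inequalities, whatever the number of parties or of measurements per context. Their proof reduces the causal graph to a normal form and then narrows down, case by case, the connections it may contain. Here we give a one-page proof that needs neither the reduction nor the classification. The hidden variable is read directly off the given graph: it consists of the nodes that influence two different outcomes without passing through a setting. One short argument shows that these nodes are independent of the settings, and a second shows that they screen off the outcomes. Only the no-disturbance conditions for single outcomes are used.
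\end{abstract}

\section{Introduction}\label{sec:intro}

Correlations that exhibit Bell nonlocality~\cite{Bell} or Kochen-Specker (KS) contextuality~\cite{KS} can be simulated classically if the simulation may use extra causal connections, such as one from a measurement setting to a distant outcome. The observed statistics show no sign of these connections, so the parameters of the simulation have to conceal them. In the language of causal models~\cite{Pearl}, the simulation is \emph{fine-tuned}, or \emph{unfaithful}.

Wood and Spekkens~\cite{WS} proved that fine-tuning is unavoidable for a class of bipartite Bell experiments. Cavalcanti~\cite{Cav} removed their auxiliary assumptions and treated KS scenarios with two measurements per context. Pearl and Cavalcanti~\cite{PC} then obtained the result for all scenarios, and pointed out that the KS case needs a symmetry condition as part of faithfulness. To our knowledge, theirs is the only existing proof of the general theorem. It restricts the latent variables to a normal form, sorts the observed variables into four classes, and eliminates connections through a sequence of diagrams. This yields five conditional independences, which give factorisability once the hidden variable has been suitably refined.

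Here we prove the same theorem by naming the hidden variable at the outset. Let $\Le$ be the set of nodes, latent \emph{or observed}, that reach two different outcomes along directed paths free of settings. We show that $\Le$ is independent of the settings, and that given $\Le$ and its own setting, each outcome is independent of all other outcomes and settings. Factorisability is then the chain rule. The argument applies to the graph as it stands, with any arrangement of latent variables.

Screening off by common causes goes back to Reichenbach~\cite{Reich}, and Hofer-Szab\'o~\cite{HS} has related Bell's local causality to d-separation in graphs built from spacetime regions. The idea of starting from the d-separations that no-disturbance imposes on an unknown graph is that of Refs.~\cite{WS,Cav,PC}, and we treat the symmetry condition as Ref.~\cite{PC} does. We also use a known formulation of d-separation in terms of walks~\cite{Studeny,Koster}. What is new is the choice of $\Le$ and the direct verification of its two properties.

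Sections~\ref{sec:cms} and~\ref{sec:framework} recall causal models and contextuality scenarios. Section~\ref{sec:main} states the theorem, and Section~\ref{sec:example} illustrates the choice of $\Le$ in a small example. The proof occupies Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} discusses its scope.

\section{Causal models}\label{sec:cms}

Let $\mc{G}$ be a finite directed acyclic graph (DAG) whose nodes are random variables. As in Ref.~\cite{PC}, we use the notation of discrete variables, write sets of nodes in bold, and denote unions by juxtaposition. A distribution $P$ is \emph{compatible} with $\mc{G}$ if it equals $\prod_V P(V\mid\Pa(V))$, where $\Pa(V)$ is the set of parents of $V$. Every node counts as one of its own ancestors.

A \emph{walk} is a sequence of consecutive edges, each traversed in either direction, and a \emph{path} is a walk with no repeated node. An interior position on a walk is a \emph{collider} if both adjacent edges point into it. A path is \emph{unblocked} by a set $\bm{Z}$ if its non-colliders lie outside $\bm{Z}$ and each of its colliders is an ancestor of a member of $\bm{Z}$. For disjoint sets $\bm{U},\bm{V},\bm{Z}$, the \emph{d-separation} $(\bm{U}\ind\bm{V}\mid\bm{Z})_d$ means that no path from $\bm{U}$ to $\bm{V}$ is unblocked by $\bm{Z}$.

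The only result we use without proof is the \emph{soundness} of d-separation~\cite[Sec.~1.2.3]{Pearl}: if $(\bm{U}\ind\bm{V}\mid\bm{Z})_d$, then every distribution compatible with $\mc{G}$ satisfies the conditional independence $(\bm{U}\ind\bm{V}\mid\bm{Z})$.

Walks are more convenient than paths, because they can be joined without checking for intersections. Call a walk \emph{open given} $\bm{Z}$ if its endpoints lie outside $\bm{Z}$ and its colliders are exactly the interior positions occupied by members of $\bm{Z}$. The following fact is standard~\cite[Sec.~5.1]{Studeny}; we include its proof for completeness.

\begin{lem}\label{lem:walk}
$(\bm{U}\ind\bm{V}\mid\bm{Z})_d$ holds iff no walk from $\bm{U}$ to $\bm{V}$ is open given $\bm{Z}$.
\end{lem}

\begin{proof}
An unblocked path becomes an open walk if, at each collider outside $\bm{Z}$, we insert a trip down a shortest directed path to $\bm{Z}$ and back.

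Conversely, an open walk satisfies the rule for being unblocked at every interior position. A shortest walk from $\bm{U}$ to $\bm{V}$ satisfying that rule is a path. Indeed, if a node $W$ occurred twice, we could delete the loop between the two occurrences, and the rule would still hold at the junction. If the junction is a non-collider, so was one of the two occurrences, and $W\notin\bm{Z}$. If it is a collider, then following the arrows along the loop from the first occurrence leads to a collider of the original walk (possibly $W$ itself), so $W$ is an ancestor of a member of $\bm{Z}$.
\end{proof}

\section{Causal framework for Bell and Kochen-Specker scenarios}\label{sec:framework}

We work in the framework of Ref.~\cite{PC}. A \emph{contextuality scenario} consists of a finite set of measurements, a set of outcomes, and a family of jointly measurable subsets called \emph{contexts}. After padding with trivial measurements, all contexts have the same size $n$. In each run the \emph{settings} $\bm{X}=\{X_1,\dots,X_n\}$ list the measurements of a context, and $\bm{A}=\{A_1,\dots,A_n\}$ are the corresponding \emph{outcomes}. In a \emph{Bell scenario} the measurements are divided among $n$ parties, and $X_i$ is always a measurement of party $i$. All other scenarios are \emph{KS scenarios}; in these, one measurement may appear under different indices in different runs.

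A \emph{phenomenon} is a distribution $\mc{P}(\bm{AX})$. The settings may be arbitrarily correlated. We write $\Ae=\bm{A}\setminus\{A_i\}$ and $\Xe=\bm{X}\setminus\{X_i\}$. Equations between conditional probabilities are asserted wherever both sides are defined.

\begin{defin}[Classical causal model]
A classical causal model for $\mc{P}$ is a DAG $\mc{G}$ on $\bm{A}$, $\bm{X}$ and a possibly empty set of latent variables, together with a compatible distribution $P$ whose marginal on $\bm{AX}$ is $\mc{P}$.
\end{defin}

\begin{defin}[No-disturbance]\label{def:nd}
A phenomenon satisfies no-disturbance if
(i) $\mc{P}(\bm{A}_\gamma\mid\bm{X})=\mc{P}(\bm{A}_\gamma\mid\bm{X}_\gamma)$ for every set of indices $\gamma$, and
(ii) $\mc{P}(A_i\mid X_i=m)=\mc{P}(A_j\mid X_j=m)$ for all $i,j$ and all measurements $m$.
\end{defin}

\begin{defin}[Factorisability]\label{def:fact}
A phenomenon is factorisable if it has a classical causal model with a set $\bm{H}$ of latent variables such that
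\begin{equation}\label{eq:fact}
\mc{P}(\bm{A}\mid\bm{X})=\sum_{\bm{H}}P(\bm{H})\prod_i P(A_i\mid\bm{H}X_i)
\end{equation}
and, in a KS scenario, $P(A_i\mid\bm{H},X_i=m)=P(A_j\mid\bm{H},X_j=m)$ for all $i,j,m$.
\end{defin}

Factorisability is equivalent to Bell-locality in Bell scenarios and to KS-noncontextuality in general~\cite{Fine,AB}. The Bell-KS inequalities are the inequalities obeyed by all factorisable phenomena.

The next definition is the one on which our proof rests.

\begin{defin}[Common causes]\label{def:cc}
A node $L$ of $\mc{G}$ is a common cause if there are directed paths from $L$ to two different outcomes, neither of which contains a setting. The paths may overlap, and one may have length zero. The set of all common causes is denoted by $\Le$.
\end{defin}

Thus a setting never belongs to $\Le$, but an outcome may.

\begin{defin}[Faithfulness]\label{def:faith}
A classical causal model for $\mc{P}$ is faithful, or free of fine-tuning, if
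\begin{enumerate}
\item each conditional independence of $\mc{P}$ holds as a d-separation in $\mc{G}$;
\item the model shares the operational symmetries of $\mc{P}$.
\end{enumerate}
\end{defin}

The second clause is needed only in KS scenarios. Ref.~\cite{PC} uses it in one way, in Step~5 of its proof: a symmetry between the marginals of a measurement persists when one conditions on the common causes of the outcomes. We use the same consequence, namely
\begin{equation}\label{eq:sym}
\begin{split}
&\mc{P}(A_i\mid X_i=m)=\mc{P}(A_j\mid X_j=m)\\
&\qquad\Longrightarrow\quad P(A_i\mid\Le,X_i=m)=P(A_j\mid\Le,X_j=m).
\end{split}
\end{equation}
In Ref.~\cite{PC} the conditioning variable is a refinement of $\Le$. The remark at the end of Section~\ref{sec:proof} checks that their version implies~\eqref{eq:sym}.

\section{Main result}\label{sec:main}

\begin{thm}[Pearl and Cavalcanti~\cite{PC}]\label{thm:main}
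In any contextuality scenario, if a no-disturbance phenomenon has a faithful classical causal model, then it is factorisable.
\end{thm}

\begin{cor}
No faithful classical causal model reproduces a no-disturbance phenomenon that violates a Bell-KS inequality.
\end{cor}

The proof establishes the following more explicit statement about the given model, and the theorem follows from it at once.

\begin{prop}\label{prop:main}
Let $\mc{G}$ be a DAG containing $\bm{A}$ and $\bm{X}$ such that
\begin{equation}\label{eq:hyp}
(A_i\ind X_k\mid X_i)_d\qquad\text{for all } i\neq k.
\end{equation}
Then every distribution $P$ compatible with $\mc{G}$ satisfies
\begin{equation}\label{eq:product}
P(\Le\mid\bm{X})=P(\Le),\qquad P(\bm{A}\mid\Le\bm{X})=\prod_i P(A_i\mid\Le X_i).
\end{equation}
\end{prop}

\section{Example scenario based on Specker's triangle}\label{sec:example}

This example shows why outcomes are admitted into $\Le$; the proof does not depend on it. Take three measurements with outcomes $\pm1$, any two of which form a context~\cite{LSW}. Let $(X_1,X_2)$ be uniform on the six ordered pairs of distinct measurements, let $A_1$ be an independent fair sign, and let $A_2=-A_1$. This phenomenon satisfies no-disturbance. It has a model with no latent variables and just two arrows,
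\[
X_1\to X_2,\qquad A_1\to A_2.
\]
The two members of each pair are dependent whichever members of the other pair we condition on, so the model satisfies the first clause of faithfulness. Here $\Le=\{A_1\}$, and~\eqref{eq:product} holds because $\Le$ fixes both outcomes.

The phenomenon is nevertheless not factorisable. If it were, sampling the responses of all three measurements given $\bm{H}$ would produce three signs that are pairwise opposite. What fails is~\eqref{eq:sym}: given $\Le=+1$, a measurement yields $+1$ under index $1$ and $-1$ under index $2$. So the symmetry clause cannot be dropped, and it cannot refer to latent variables alone. This agrees with Ref.~\cite{PC}, where the hidden variable would be refined so as to determine $A_1$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

No-disturbance with $\gamma=\{i\}$ gives $(A_i\ind\Xe\mid X_i)$, so the graph of a faithful model satisfies~\eqref{eq:hyp}. Steps 1--3 use nothing else, and prove Proposition~\ref{prop:main}. An open walk remains open if we stop it at a node outside the conditioning set. By Lemma~\ref{lem:walk}, therefore, \eqref{eq:hyp} says that for every $i$,
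\begin{equation}\tag{$*$}\label{eq:star}
\text{a walk from $A_i$ that is open given $X_i$ visits no setting other than $X_i$.}
\end{equation}

\paragraph{Step 1: the common causes are separated from the settings.}
We claim that
\begin{equation}\label{eq:d1}
(\Le\ind\bm{X})_d.
\end{equation}
Otherwise some walk without colliders leads from a node $L\in\Le$ to a setting. Stop it at its first setting, $X_k$. Since $L$ has setting-free directed paths to two different outcomes, it has one to some $A_i$ with $i\neq k$. Go from $A_i$ backwards along this path to $L$, and continue along the walk to $X_k$. The result has no collider and avoids $X_i$, which contradicts~\eqref{eq:star}.

In particular, a parent of a common cause is never a setting. It therefore inherits both directed paths of its child, so
\begin{equation}\label{eq:closed}
\text{every parent of a member of $\Le$ is in $\Le$.}
\end{equation}

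\paragraph{Step 2: the common causes screen off the outcomes.}
We claim that for each $A_i\notin\Le$,
\begin{equation}\label{eq:d2}
\bigl(A_i\ind(\Ae\setminus\Le)\,\Xe\mid\Le X_i\bigr)_d.
\end{equation}
Otherwise some walk $w$, open given $\Le X_i$, leads from $A_i$ to another outcome or to a setting other than $X_i$. This walk never meets $\Le$. Its first visit to $\Le$ would be a collider, so the preceding node would be a parent, and hence already in $\Le$ by~\eqref{eq:closed}.

Thus $w$ is open given $X_i$ alone. By~\eqref{eq:star} it visits no setting other than $X_i$, so it ends at an outcome $A_j$ with $j\neq i$.

Nor does $w$ visit $X_i$. If it did, the part after its last visit, read backwards, would lead from $A_j$ to $X_i$ with no collider and without meeting $X_j$, contradicting~\eqref{eq:star} for the index $j$.

So $w$ contains no setting and no collider, and has the form
\[
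A_i\leftarrow\cdots\leftarrow L\rightarrow\cdots\rightarrow A_j,
\]
where $L$ may be an endpoint. But then $L\in\Le$, although $w$ never meets $\Le$. This proves~\eqref{eq:d2}.

\paragraph{Step 3: the chain rule.}
By soundness, \eqref{eq:d1} gives $P(\Le\mid\bm{X})=P(\Le)$, and \eqref{eq:d2} gives $(A_i\ind\Ae\Xe\mid\Le X_i)$ for every $i$. Outcomes that belong to $\Le$ may be included on either side here, since the conditioning fixes their values. Hence
\[
P(A_1\dots A_i\mid\Le\bm{X})=P(A_1\dots A_{i-1}\mid\Le\bm{X})\,P(A_i\mid\Le X_i),
\]
and iterating gives~\eqref{eq:product}.

\paragraph{Step 4: the factorisable model.}
Take independent latent variables $\bm{H}$ and $\Omega$, distributed like $\Le$ and $\bm{X}$ respectively. Let $X_i$ be the $i$th component of $\Omega$, and generate $A_i$ from $\bm{H}$ and $X_i$ with the response function $P(A_i\mid\Le=\bm{H},X_i)$. By~\eqref{eq:product}, this model reproduces $\mc{P}$ and satisfies~\eqref{eq:fact}. In a KS scenario, Definition~\ref{def:nd}(ii) and~\eqref{eq:sym} show that the response to a measurement does not depend on its index. So $\mc{P}$ is factorisable. \hfill$\square$

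\paragraph{Remark on the symmetry clause.}
Ref.~\cite{PC} works with graphs in which every latent variable is a direct cause shared by several observed variables. It imposes~\eqref{eq:sym} with a variable $\Le'$ in place of $\Le$. That variable is independent of $\bm{X}$, and it determines both the latent common causes of the outcomes and every outcome with no direct link or shared cause connecting it to a setting. By~\eqref{eq:d1}, each member of $\Le$ is of one of these two kinds, so $\Le$ is a function of $\Le'$. Consequently
\[
P(A_i\mid\Le,X_i=m)=\sum_{\Le'}P(\Le'\mid\Le)\,P(A_i\mid\Le',X_i=m).
\]
The weights do not depend on $i$, so symmetry given $\Le'$ implies symmetry given $\Le$. We have therefore assumed no more than Ref.~\cite{PC}.

\section{Conclusion}\label{sec:conclusion}

We have derived the theorem of Pearl and Cavalcanti from a single observation. If no outcome is d-connected to another setting given its own, then the common causes of the outcomes already have both properties required of a local hidden variable. They are independent of the settings, and they screen off the outcomes. The number of parties plays no role, because the graphical argument only ever considers one pair of outcomes at a time.

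The proof also shows how little of the hypothesis is needed. Of the no-disturbance conditions for subsets of outcomes, only those for single outcomes enter, and the first clause of faithfulness is applied to these alone. Moreover, Lemma~\ref{lem:walk} and Steps 1 and 2 do not use acyclicity. Proposition~\ref{prop:main} therefore also holds for directed graphs with cycles, provided that $P$ obeys the conditional independences given by d-separation, including those that involve latent nodes. This proviso is not automatic for cyclic models~\cite{FM}. Fine-tuning arguments that allow cycles have previously been given for Local Friendliness inequalities~\cite{Ying}.

A question raised in Refs.~\cite{Cav,PC} remains: what can be said when no-disturbance holds only approximately? Since $\Le$ is defined for every graph, one could try to bound the failure of the two equations in~\eqref{eq:product} by the strength of the connections that violate~\eqref{eq:hyp}.

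\begin{thebibliography}{99}

\bibitem{Bell} J.~S. Bell, On the Einstein Podolsky Rosen paradox, \emph{Physics} \textbf{1}, 195 (1964).

\bibitem{KS} S.~Kochen and E.~P. Specker, The problem of hidden variables in quantum mechanics, \emph{J. Math. Mech.} \textbf{17}, 59 (1967).

\bibitem{Pearl} J.~Pearl, \emph{Causality: Models, Reasoning, and Inference} (Cambridge University Press, 2000).

\bibitem{WS} C.~J. Wood and R.~W. Spekkens, The lesson of causal discovery algorithms for quantum correlations: causal explanations of Bell-inequality violations require fine-tuning, \emph{New J. Phys.} \textbf{17}, 033002 (2015), arXiv:1208.4119.

\bibitem{Cav} E.~G. Cavalcanti, Classical causal models for Bell and Kochen-Specker inequality violations require fine-tuning, \emph{Phys. Rev. X} \textbf{8}, 021018 (2018), arXiv:1705.05961.

\bibitem{PC} J.~C. Pearl and E.~G. Cavalcanti, Classical causal models cannot faithfully explain Bell nonlocality or Kochen-Specker contextuality in arbitrary scenarios, \emph{Quantum} \textbf{5}, 518 (2021), arXiv:1909.05434.

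\bibitem{Reich} H.~Reichenbach, \emph{The Direction of Time} (University of California Press, 1956).

\bibitem{HS} G.~Hofer-Szab\'o, Bell's local causality is a d-separation criterion, arXiv:1905.01700.

\bibitem{Studeny} M.~Studen\'y, Bayesian networks from the point of view of chain graphs, in \emph{Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence} (1998), arXiv:1301.7414.

\bibitem{Koster} J.~T.~A. Koster, Marginalizing and conditioning in graphical models, \emph{Bernoulli} \textbf{8}, 817 (2002).

\bibitem{Fine} A.~Fine, Hidden variables, joint probability, and the Bell inequalities, \emph{Phys. Rev. Lett.} \textbf{48}, 291 (1982).

\bibitem{AB} S.~Abramsky and A.~Brandenburger, The sheaf-theoretic structure of non-locality and contextuality, \emph{New J. Phys.} \textbf{13}, 113036 (2011).

\bibitem{LSW} Y.-C. Liang, R.~W. Spekkens and H.~M. Wiseman, Specker's parable of the overprotective seer: a road to contextuality, nonlocality and complementarity, \emph{Phys. Rep.} \textbf{506}, 1 (2011).

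\bibitem{FM} P.~Forr\'e and J.~M. Mooij, Markov properties for graphical models with cycles and latent variables, arXiv:1710.08775.

\bibitem{Ying} Y.~Y\={\i}ng, M.~Maciel Ansanelli, A.~Di Biagio, E.~Wolfe, D.~Schmid and E.~G. Cavalcanti, Relating Wigner's friend scenarios to nonclassical causal compatibility, monogamy relations, and fine tuning, \emph{Quantum} \textbf{8}, 1485 (2024), arXiv:2309.12987.

\end{thebibliography}

\end{document}
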